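# Random entropy and the exact rate of Gaussian approximation for suprema of set-indexed empirical processes

Claude

*Autonomous unpublished manuscript*

**Abstract**

We study the rate, in Wasserstein distance and uniformly over deterministic drifts, at which suprema of an empirical process are approximated by suprema of the Brownian bridge. Let $\mathcal C$ be a countable class of sets and $0<\alpha<1/2$. On the class of differences $C\setminus D$, this rate is $O(n^{\alpha-1/2})$ if and only if the expected random entropy of $\mathcal C$ is $O(n^\alpha)$. If the entropy has exact order $n^\alpha$, the rate has exact order $n^{\alpha-1/2}$. For slower regular rates a condition on the Gaussian modulus is added, and the Donsker criterion of Giné, Zinn and Talagrand is the limiting case. Sufficiency extends to countable uniformly bounded classes of functions, under the condition from which Settati (2009) derived logarithmic rates in the uniform norm. Our couplings depend on the finitely many suprema considered, whereas our lower bounds apply to every coupling on the class of differences.

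*MSC:* primary 60F17; secondary 60F05; 62G30

*Keywords:* Empirical processes; Gaussian approximation; Random entropy; Donsker classes

## 1. Introduction

Let $X_1,X_2,\dots$ be independent with law $P$ on a measurable space, and let $P_n$ be the empirical measure. Given a countable class $\mathcal F$ of measurable functions with values in $[0,1]$, put
$$\alpha_n(f)=\sqrt n\,(P_nf-Pf),\qquad f\in\mathcal F .$$
Let $B$ be the centered Gaussian process with covariance $Pfg-Pf\,Pg$. Sets are identified with their indicators. A strong approximation at rate $v_n$ is a construction of versions $B_n$ of $B$ such that
$$\|\alpha_n-B_n\|_{\mathcal F}=\sup_{f\in\mathcal F}|\alpha_n(f)-B_n(f)|=O(v_n), \tag{1}$$
almost surely, with high probability, or in mean.

Komlós, Major and Tusnády [14] obtained $v_n=n^{-1/2}\log n$ for intervals. Polynomial rates for classes with additional geometric structure are due to Massart [17], Koltchinskii [13] and Rio [20]. Dudley and Philipp [10] and Berthet and Mason [4] worked under entropy conditions alone. Settati [21] assumed only that the random entropy is $O(n^\alpha)$ with $\alpha<1/2$, and proved (1) with $v_n=(\log n)^{-(1-2\alpha)/(2\alpha)}$.

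His motivation was that, at $\alpha=1/2$, random entropy enters a necessary and sufficient condition for a class of sets to be Donsker [11,22]. This raises the question treated here: is the random entropy condition with $\alpha<1/2$ *equivalent* to a rate in the Donsker theorem?

The rate in (1) cannot play this role. Intervals and discs both have logarithmic random entropy, yet Beck [2] showed that for discs $v_n$ cannot be smaller than $n^{-1/4}$. We therefore measure the approximation through suprema. A *drift* is a function $h:\mathcal F\times\{-1,1\}\to[-\infty,\infty)$ whose supremum is a real number. For bounded $x:\mathcal F\to\mathbb R$ set
$$M_h(x)=\sup\{s\,x(f)+h(f,s): f\in\mathcal F,\ s=\pm1\}.$$
Kolmogorov–Smirnov statistics over subclasses have the form $M_h(\alpha_n)$. So do the rescaled minimal empirical risk $-\sqrt n\inf_fP_nf$ and the amount by which $\alpha_n$ leaves a given band.

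Let $\mathcal L_k$ consist of the functionals $\Psi=\chi(M_{h_1},\dots,M_{h_k})$, where $\chi:\mathbb R^k\to\mathbb R$ is 1-Lipschitz for the maximum norm. Define
$$d_{n,k}(\mathcal F)=\sup_{\Psi\in\mathcal L_k}|E\Psi(\alpha_n)-E\Psi(B)|,\qquad d_n=d_{n,1},$$
with the value $\infty$ if $E\|B\|_{\mathcal F}=\infty$. By Kantorovich duality and the gluing lemma [3, Lemma A1], for any $k$ drifts there is a coupling with
$$E\max_{l\le k}|M_{h_l}(\alpha_n)-M_{h_l}(B_n)|\le d_{n,k}(\mathcal F). \tag{2}$$
In the other direction, every coupling satisfies
$$E\|\alpha_n-B_n\|_{\mathcal F}\ge d_n(\mathcal F). \tag{3}$$

For a countable class of sets $\mathcal C$, let $\Delta_n$ be the number of its traces on $X_1,\dots,X_n$, and let $\mathcal C^*=\{C\setminus D:C,D\in\mathcal C\}$. We prove that, for $0<\alpha<1/2$,
$$d_n(\mathcal C^*)=O(n^{\alpha-1/2})\iff E\log\Delta_n=O(n^\alpha). \tag{4}$$
This holds for each individual class and each law $P$.

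The direct coupling of suprema, including suprema with drift, was developed by Chernozhukov, Chetverikov and Kato [5,6]. For bounded VC-type classes their error is $n^{-1/6}$ up to logarithms. In finite dimension, Lopes [16] used the Gaussian summands of Lindeberg's method for smoothing, and sharp Berry–Esseen bounds for rectangles have recently been obtained in [1,7,23]. Our Lemma 4.2 belongs to this family of estimates. We prove it directly, because we need the Wasserstein distance, several maxima and arbitrary variances. The lower bound starts from the positivity of $P_n$, which is used in [24] as an obstruction to Gaussian approximation over smoothness classes. What we claim as new is the characterization (4) and its extensions.

Section 2 describes the assumptions. The results are stated in Section 3 and proved in Sections 4 and 5.

## 2. Preliminaries

We write $S_n=\sqrt n\,\alpha_n$, $G_n=\sqrt n\,B$ and $\|\cdot\|=\|\cdot\|_{\mathcal F}$. The letter $K$ denotes absolute constants, and subscripts indicate dependence on parameters. We also use
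$$W(f)=B(f)+\xi\,Pf,$$
where $\xi$ is standard normal and independent of $B$. For sets, $E(W(C)-W(D))^2=P(C\triangle D)$.

### 2.1. Empirical entropy

Let $H_{n,1}(\mathcal F,\varepsilon)$ be the logarithm of the least number of closed $L_1(P_n)$-balls of radius $\varepsilon$, centered in $\mathcal F$, that cover $\mathcal F$. For a class of sets, put
$$T_n=\{(1_C(X_i))_{i\le n}:C\in\mathcal C\},\qquad \Delta_n=|T_n|,$$
and let $V_n$ be the VC dimension of $T_n\subset\{0,1\}^n$. Clearly $H_{n,1}(\mathcal C,\varepsilon)\le\log\Delta_n$. The theorem that we shall quantify is the following.

**Theorem 2.1** (Giné and Zinn [11], Talagrand [22]). *A countable class of sets is $P$-Donsker if and only if it is $P$-pregaussian and $n^{-1/2}\log\Delta_n\to0$ in probability.*

We measure the first condition by
$$\omega_n=E\sup_{f,g\in\mathcal F}\{G_n(f)-G_n(g)-nP|f-g|\}.$$
The class is pregaussian exactly when $\omega_n=o(\sqrt n)$.

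### 2.2. Basic assumptions

Throughout, $(\varphi_n)$ is nondecreasing and $\varphi_1\ge1$. We call it *regular*, with exponent $a>0$, if $\varphi_n/n^a$ is nondecreasing and $\varphi_n/\sqrt n$ is nonincreasing. In that case
$$\sum_{m\le n}\frac{\varphi_m}{m}+\sum_{j:\,1\le2^j\le n}\varphi_{\lfloor n/2^j\rfloor}+\log^2(2n)\le K_a\varphi_n. \tag{5}$$

We use the following conditions.

**(F.1)** The functions of $\mathcal F$ are measurable and take values in $[0,1]$.

**(F.2)** The class $\mathcal F$ is countable.

**(F.3)** For some $\sigma_0\ge1$ and all $n$, $\ EH_{n,1}(\mathcal F,\sigma_0\varphi_n/n)\le\sigma_0\varphi_n$.

**(F.4)** For some $\sigma_0\ge1$ and all $n$, $\ \omega_n\le\sigma_0\varphi_n$.

Conditions (F.1) and (F.2) are always in force. In proofs we replace $\varphi_n$ by a multiple, so that $\sigma_0=1$.

### 2.3. The relationship between the conditions

**Assertion 1.** *Suppose that $\mathbb P(H_{n,1}(\mathcal F,\sigma\varphi_n/n)\ge\sigma\varphi_n)\le n^{-2}$ for some $\sigma\ge1$ and all $n$. Then* (F.3) *holds.*

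Indeed, dividing $[0,1]^n$ into cubes gives $H_{n,1}(\mathcal F,1/n)\le n\log(n+1)$. Hence the random entropy hypotheses of Theorems 3.1 and 3.4 in [21] imply (F.3).

The next lemma is a version in mean of standard arguments from [11,13,21].

**Lemma 2.2.** *Assume* (F.3) *with $\sigma_0=1$. For each $n$ there is a map $\pi_n:\mathcal F\to\mathcal F$ with at most $e^{2\varphi_n}$ values such that*
$$nP|f-\pi_nf|\le48\varphi_n\quad(f\in\mathcal F),\qquad E\sup_f nP_n|f-\pi_nf|\le K\varphi_n .$$

**Proof.** Write $\varphi=\varphi_n$ and $H=H_{n,1}(\mathcal F,\varphi/n)$. Suppose that $\lfloor e^{2\varphi}\rfloor+1$ functions have mutual $L_1(P)$-distances larger than $48\varphi/n$. By Chernoff's inequality, a given pair is at $L_1(P_n)$-distance at most $24\varphi/n$ with probability at most $e^{-6\varphi}$. There are at most $2e^{4\varphi}$ pairs. Thus $H>2\varphi$ with probability greater than $1/2$, which contradicts (F.3). Projecting on a maximal separated subset therefore gives a map $\pi_n$ with the required range and the first inequality.

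Let $Z=\sup_f nP_n|f-\pi_nf|$. Replacing $f$ by an element of an empirical net, we approximate the vectors $(|f-\pi_nf|(X_i))_{i\le n}$ within $\varphi$ in $\ell_1$ by at most $e^{H+2\varphi}$ vectors of $[0,1]^n$. Their squared Euclidean norms are at most $Z+\varphi$. Symmetrization, the maximal inequality for Rademacher sums and the Cauchy–Schwarz inequality yield
$$EZ\le50\varphi+2E\sqrt{2(H+2\varphi)(Z+\varphi)}\le50\varphi+2\sqrt{6\varphi(EZ+\varphi)} .$$
Hence $EZ\le K\varphi$. □

**Assertion 2.** *Condition* (F.3) *implies* (F.4) *whenever*
$$\sum_{j\ge0}2^{-j/2}\varphi_{2^jn}=O(\varphi_n). \tag{6}$$
*This covers $\varphi_n=n^\alpha$ with $0<\alpha<1/2$, and $\varphi_n=\log^\rho(en)$ with $\rho>0$.*

**Proof.** The variance of $B(f)-B(g)$ is at most $P|f-g|$. Chaining along $\pi_n,\pi_{2n},\pi_{4n},\dots$ gives
$$E\|G_n-G_n\circ\pi_n\|\le K\sum_{j\ge0}2^{-j/2}\varphi_{2^{j+1}n}=O(\varphi_n).$$
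Also $E\exp\{G_n(f)-G_n(g)-nP|f-g|\}\le1$. The expected maximum of the exponent over pairs in the range of $\pi_n$ is therefore at most $4\varphi_n$. Consequently
$$\omega_n\le2E\|G_n-G_n\circ\pi_n\|+96\varphi_n+4\varphi_n .\qquad\square$$

The last lemma passes from dimension to entropy without a logarithmic loss. At the scale $\sqrt n$ this phenomenon is due to Talagrand [22].

**Lemma 2.3.** *For a class of sets, $E\log\Delta_n\le2\sum_{m\le n}EV_m/m$.*

**Proof.** We use the edge inequality of Haussler, Littlestone and Warmuth [12]: a set $T\subset\{0,1\}^m$ of VC dimension $v$ contains at most $v|T|$ unordered pairs at Hamming distance one.

Let $T^{(i)}$ be obtained from $T$ by deleting coordinate $i$. Then $|T|-|T^{(i)}|$ counts the pairs that differ only at $i$, and $|T^{(i)}|\ge|T|/2$. Hence
$$\sum_i\log\frac{|T|}{|T^{(i)}|}\le2\sum_i\frac{|T|-|T^{(i)}|}{|T|}\le2v .$$
Taking $T=T_m$ and using exchangeability gives $m(E\log\Delta_m-E\log\Delta_{m-1})\le2EV_m$, where $\Delta_0=1$. Divide by $m$ and sum. □

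## 3. Main results

We begin with classes of sets. Conditions (F.3) and (F.4) and the quantities $\Delta_n$, $\omega_n$ refer to $\mathcal C$ itself.

**Theorem 3.1.** *Let $\mathcal C$ be a countable class of measurable sets and let $(\varphi_n)$ be regular with exponent $a$. The following are equivalent.*

(i) $d_n(\mathcal C^*)=O(\varphi_n/\sqrt n)$.

(ii) *Conditions* (F.3) *and* (F.4) *hold.*

(iii) $E\log\Delta_n=O(\varphi_n)$ *and* $\omega_n=O(\varphi_n)$.

*Under* (6), *the condition on $\omega_n$ may be omitted from* (ii) *and* (iii). *Statements* (i) *and* (iii) *remain equivalent with $o$ in place of $O$. Moreover,*
$$\sqrt n\,d_n(\mathcal C^*)\le\varphi_n\ \text{ for all }n\quad\Longrightarrow\quad E\log\Delta_n\le K_a\varphi_n\ \text{ for all }n. \tag{7}$$

The choice $\varphi_n=n^\alpha$ gives (4). For $\varphi_n=\sqrt n$, the version with $o$ says that $d_n(\mathcal C^*)\to0$ exactly when $\mathcal C$ is pregaussian and $E\log\Delta_n=o(\sqrt n)$. This is the criterion of Theorem 2.1, stated in mean.

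**Corollary 3.2.** *Let $\mathcal C$ be countable and suppose that $E\log\Delta_n\asymp n^\alpha$ with $0<\alpha<1/2$. Then*
$$d_n(\mathcal C^*)\asymp n^{\alpha-1/2}.$$

For example, let $P$ be uniform on a disc and let $\mathcal C$ consist of the convex polygons with rational vertices. The $L_1(P)$-bracketing entropy is $O(\varepsilon^{-1/2})$ [9, Section 8.4]. By [21, Assertion 2] and Assertion 1, (F.3) holds with $\varphi_n=n^{1/3}$. The vertices of the convex hull of the sample are shattered, and their expected number has order $n^{1/3}$ [19]. Thus $E\log\Delta_n\asymp n^{1/3}$ and $d_n(\mathcal C^*)\asymp n^{-1/6}$.

By (3), random entropy is also necessary for strong approximation in the usual sense.

**Corollary 3.3.** *Let $\mathcal C$ be countable and $(\varphi_n)$ regular. If there are couplings with $E\|\alpha_n-B_n\|_{\mathcal C^*}=O(\varphi_n/\sqrt n)$, then $E\log\Delta_n=O(\varphi_n)$.*

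The upper bound holds for functions, and for several suprema at once.

**Theorem 3.4.** *Assume* (F.1)–(F.4). *For $1\le k\le n$,*
$$d_{n,k}(\mathcal F)\le K_{\sigma_0}\,k\,\frac{(\varphi_n+\log 2n)\log 2n}{\sqrt n}.$$
*If $(\varphi_n)$ is regular with exponent $a$, then*
$$d_{n,k}(\mathcal F)\le K_{\sigma_0,a}\,\frac{k\varphi_n}{\sqrt n}.$$

Together with (2) and Assertion 2, this gives the following coupling.

**Corollary 3.5.** *Assume* (F.1)–(F.3) *with $\varphi_n=n^\alpha$, $0<\alpha<1/2$. For any drifts $h_1,\dots,h_k$ with $k\le n$, there is a coupling of the sample with a version $B_n$ of $B$ such that*
$$E\max_{l\le k}|M_{h_l}(\alpha_n)-M_{h_l}(B_n)|\le K_{\sigma_0,\alpha}\,k\,n^{\alpha-1/2}.$$

Under the hypotheses of [21, Theorem 3.1], polynomially many suprema can thus be matched with a polynomially small error. The coupling depends on the drifts, and we do not assert (1) at this rate. For $\varphi_n=\log(en)$, Theorem 3.4 gives $d_n=O(n^{-1/2}\log^2n)$. We do not claim that this power of the logarithm is optimal.

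Finally, the differences cannot be removed from (7).

**Proposition 3.6.** *Let $0<\alpha<1/2$ and $\eta>0$. There are a law $P$, a finite class of sets $\mathcal C$, a number $\sigma\ge1$ and an integer $n$ such that*
$$\sqrt m\,d_m(\mathcal C)\le\sigma m^\alpha\ \text{ for all }m,\qquad E\log\Delta_n\ge\sigma n^\alpha/\eta .$$

## 4. Proof of a more general result

### 4.1. General case

The family $\mathcal L_k$ is invariant under $\Psi\mapsto c\Psi(\cdot/c)$ for $c>0$, and under translation of the argument by a bounded function. In particular,
$$\delta_k(n):=\sqrt n\,d_{n,k}(\mathcal F)=\sup_{\Psi\in\mathcal L_k}|E\Psi(S_n)-E\Psi(G_n)| .$$

**Proposition 4.1.** *Assume* (F.1) *and* (F.2). *Suppose that maps $\pi_n:\mathcal F\to\mathcal F$ and finite numbers $e_n$ satisfy*
$$\log|\pi_n(\mathcal F)|+E\|S_n-S_n\circ\pi_n\|+E\|G_n-G_n\circ\pi_n\|\le e_n. \tag{8}$$
*Then $\delta_k(1)\le K(1+e_1)$ and, for $n\ge2$,*
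$$\delta_k(n)\le\delta_k(\lfloor n/2\rfloor)+Kk\,(e_n+\log 2kn). \tag{9}$$

The recursion uses a different net at each sample size. When $e_n$ grows polynomially the errors form a geometric series, so no logarithm is lost. Each step rests on the following estimate, in which a fixed proportion of the sum is already Gaussian.

**Lemma 4.2.** *Let $Y_1,Y_2,\dots$ be i.i.d. centered vectors in $[-1,1]^N$ with covariance $\Sigma$. Let $t\ge1$ and $1\le m\le2t$. Let $Z\sim N(0,t\Sigma)$ and $Z'\sim N(0,m\Sigma)$ be independent of each other and of the $Y_i$. Consider*
$$\Psi(y)=\chi\Big(\max_j(y_j+h_{1j}),\dots,\max_j(y_j+h_{kj})\Big),$$
*where $\chi$ is 1-Lipschitz for the maximum norm, $h_{lj}\in[-\infty,\infty)$, and $\max_jh_{lj}$ is finite for each $l$. Then*
$$|E\Psi(Z+Y_1+\dots+Y_m)-E\Psi(Z+Z')|\le Kk\log(2kNt).$$

**Proof.** By approximation, we may take all $h_{lj}$ finite and $\chi$ smooth. Then $\sum_l|\partial_l\chi|\le1$.

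*Step 1: smoothing the maxima.* Put
$$F_l(y)=k\log\sum_je^{(y_j+h_{lj})/k}.$$
Given $y$, take independent variables $J_1,\dots,J_k,L_1,\dots,L_k$, where $\mathbb P(J_l=j)=\partial_jF_l(y)$ and $L_l$ has density $e^{-u}(1+e^{-u})^{-2}$. The vector $(J_l,\ F_l(y)/k+L_l)_{l\le k}$ has, at $z=(j_l,b_l)_{l\le k}$, the density
$$p_y(z)=\prod_{l=1}^k\frac{e^{(y_{j_l}+h_{lj_l})/k-b_l}}{\big(1+\sum_je^{(y_j+h_{lj})/k-b_l}\big)^2}.$$
The reference measure $dz$ is the product of counting and Lebesgue measures. We have
$$p_y(z)\le1,\qquad y\mapsto\log p_y(z)\ \text{is concave},\qquad|\langle\nabla_y\log p_y(z),v\rangle|\le3|v|_\infty. \tag{10}$$
The last bound justifies the differentiations under the integral below.

Define $\widetilde\Psi(y)=E\chi\big((F_l(y)+kL_l)_{l\le k}\big)$. Then
$$|\widetilde\Psi-\Psi|\le k\log N+kE\max_l|L_l|\le Kk\log(2kN). \tag{11}$$
By the chain rule,
$$\langle\nabla\widetilde\Psi(y),v\rangle=\int w_v(z)p_y(z)\,dz,\qquad w_v(z)=\sum_l\partial_l\chi(kb)\,v_{j_l}. \tag{12}$$
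The function $w_v$ does not depend on $y$, and $|w_v|\le|v|_\infty$.

*Step 2: the Taylor remainder.* Write $Z=Rg$, where $g$ is standard Gaussian and $RR^T=t\Sigma$. Set
$$\psi(x)=E\widetilde\Psi(x+Z),\qquad u_x(z)=Ep_{x+Z}(z),\qquad \ell_x(z)=\nabla_x\log u_x(z).$$
Prékopa's theorem [18] states that marginals of log-concave functions are log-concave. Hence $x\mapsto u_x(z)$ is log-concave. By (10), $|\langle\ell_x,v\rangle|\le3|v|_\infty$.

Fix $x$ and $v$ with $|v|_\infty\le2$. For $0\le s\le1$ put
$$\rho_s=u_{x+sv}-u_x-s\,u_x\langle\ell_x,v\rangle .$$
Log-concavity gives the one-sided bound
$$\rho_s\le u_x\big(e^{s\langle\ell_x,v\rangle}-1-s\langle\ell_x,v\rangle\big)\le Ku_x\langle\ell_x,v\rangle^2 .$$
Every $u_x$ is a probability density, so $\int\rho_s\,dz=0$. Thus $\int|\rho_s|\,dz=2\int(\rho_s)_+\,dz$, and the one-sided bound controls the whole remainder. Using (12),
$$
\begin{aligned}
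&\Big|\psi(x+v)-\psi(x)-\langle\nabla\psi(x),v\rangle-\tfrac12\langle\nabla^2\psi(x)v,v\rangle\Big|\\
&\qquad=\Big|\int_0^1\!\!\int w_v\rho_s\,dz\,ds\Big|\le K|v|_\infty\int u_x\langle\ell_x,v\rangle^2dz .
\end{aligned}\tag{13}
$$

*Step 3: an entropy bound.* Fix $z$ and let $\mu=R^T\ell_x(z)$. By Gaussian integration by parts,
$$\mu=\frac{E[g\,p_{x+Rg}(z)]}{u_x(z)} .$$
Jensen's inequality and $p\le1$ give
$$|\mu|^2\le\log\frac{E[e^{\langle\mu,g\rangle}p_{x+Rg}(z)]}{u_x(z)}\le\frac{|\mu|^2}2+\log\frac1{u_x(z)} .$$
Therefore $t\langle\Sigma\ell_x,\ell_x\rangle\le2\log(1/u_x)$.

Under $u_x$, the coordinate $b_l$ has the law of $F_l(x+Z)/k+L_l$. Since $\nabla F_l$ is a probability vector and $|\Sigma_{ij}|\le1$, the Gaussian Poincaré inequality bounds its variance by $t+4$. Entropy is subadditive, and the normal law maximizes it for a given variance. Hence
$$\int u_x\log\frac1{u_x}\,dz\le k\log N+\frac k2\log\big(2\pi e(t+4)\big).$$
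It follows that
$$\int u_x\langle\Sigma\ell_x,\ell_x\rangle\,dz\le\frac{Kk\log(2Nt)}t. \tag{14}$$

*Step 4: replacement.* Let $U$ be centered with covariance $4^{-r}\Sigma$ and $|U|_\infty\le2^{1-r}$, where $r\ge0$. By (13) and (14), uniformly in $x$,
$$\Big|E\psi(x+U)-\psi(x)-\tfrac12\,4^{-r}\operatorname{tr}(\Sigma\nabla^2\psi(x))\Big|\le K8^{-r}\,\frac{k\log(2Nt)}t .$$
This applies both to $U=2^{-r}Y_1$ and to $U=2^{-r-1}(Y_1+\dots+Y_4)$.

Put $U_r=2^{-r}\sum_{i\le4^rm}Y_i$. Replacing its $4^rm$ summands one at a time gives
$$|E\psi(U_r)-E\psi(U_{r+1})|\le K2^{-r}k\log(2Nt).$$
As $r\to\infty$, $U_r$ converges in law to $Z'$ with bounded second moments, and $\psi$ is Lipschitz. Summing over $r$ and using (11) proves the lemma. □

### 4.2. Proof of Proposition 4.1

Condition (8) gives $E\|G_1\|\le K(1+e_1)$. Since $\|S_1\|\le1$, the bound on $\delta_k(1)$ follows.

Let $n\ge2$, $t=\lfloor n/2\rfloor$ and $m=n-t\le2t$. Write $S_n=S_t+S_m'$ with independent summands, and take $G_t$ independent of the sample. Conditioning on $S_m'$ and using the translation invariance of $\mathcal L_k$, we obtain
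$$|E\Psi(S_t+S_m')-E\Psi(G_t+S_m')|\le\delta_k(t).$$

It remains to compare $G_t+S_m'$ with $G_n$. Composing either process with $\pi_n$ changes the expectation of $\Psi$ by at most $e_n$. Here we use scaling for $G_t$, and Jensen's inequality to bound the error for $S'_m$ by that for $S_n$.

The functional $x\mapsto\Psi(x\circ\pi_n)$ depends on the $N\le2e^{e_n}$ coordinates $s\,x(g)$, with $g\in\pi_n(\mathcal F)$ and $s=\pm1$. It has the form required in Lemma 4.2, with drifts $\sup\{h_l(f,s):\pi_nf=g\}$. The lemma now gives (9). □

## 5. Other proofs

### 5.1. Proof of Theorem 3.4

Take $\pi_n$ from Lemma 2.2. Then $E\|S_n-S_n\circ\pi_n\|\le K\varphi_n$, and
$$E\|G_n-G_n\circ\pi_n\|\le\omega_n+48\varphi_n\le49\varphi_n .$$
Thus (8) holds with $e_n=K\varphi_n$. Iterating (9) gives, for $k\le n$,
$$\delta_k(n)\le Kk\sum_{j:\,1\le2^j\le n}\big(\varphi_{\lfloor n/2^j\rfloor}+\log2n\big). \tag{15}$$
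This proves the first bound. The second follows from (5). □

### 5.2. Proof of Theorem 3.1

We use three classical facts on centered Gaussian processes; see [9,15].

- **Sudakov's minoration.** If $M$ variables have mutual squared $L_2$-distances at least $r$, their expected maximum is at least $K^{-1}\sqrt{r\log M}$.
- **Sudakov–Fernique inequality.** A process with smaller $L_2$-increments has a smaller expected supremum.
- **Concentration.** If $Z_1,\dots,Z_M$ are suprema of processes with variances at most $r$, then $E\max_iZ_i\le\max_iEZ_i+\sqrt{2r\log M}$.

**Proof that (iii) implies (ii).** This follows from $H_{n,1}\le\log\Delta_n$. □

**Proof that (ii) implies (i).** Take $\pi_n$ from Lemma 2.2 and put $r=48\varphi_n/n$. Fix a representation $A=C\setminus D$ of each $A\in\mathcal C^*$, and set $\pi_n^*A=\pi_nC\setminus\pi_nD$. This map has at most $e^{4\varphi_n}$ values. We have
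$$(C\setminus D)\triangle(C'\setminus D')\subset(C\triangle C')\cup(D\triangle D'). \tag{16}$$
Hence Lemma 2.2 gives $E\|S_n-S_n\circ\pi_n^*\|_{\mathcal C^*}\le K\varphi_n$.

Fix two values $C_0,D_0$ of $\pi_n$. On the pairs with $\pi_nC=C_0$ and $\pi_nD=D_0$, consider the process
$$\sqrt n\,\big(W(C\setminus D)-W(C_0\setminus D_0)\big).$$
By (16), its variances are at most $2nr$. Its increments are dominated by those of $\sqrt n(W'(C)+W''(D))$, where $W'$ and $W''$ are independent copies of $W$. Its expected supremum, and that of its negative, is therefore at most
$$2(\omega_n+nr+\sqrt n\,r)\le K\varphi_n .$$
Taking the maximum over $C_0$, $D_0$ and the two signs adds at most $K\sqrt{nr\varphi_n}\le K\varphi_n$. Returning from $W$ to $B$ adds at most $2\sqrt n\,r$.

Thus (8) holds on $\mathcal C^*$ with $e_n=K\varphi_n$. Proposition 4.1 yields (15) for $\mathcal C^*$, and (5) gives (i). □

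**Proof that (i) implies (iii).** Define
$$\kappa_n'=E\sup_{A\in\mathcal C^*}\{G_n(A)-nP(A)\},\qquad\kappa_n''=E\sup_{A\in\mathcal C^*}\{S_n(A)-nP(A)\},$$
and $\kappa_n=\kappa_n'+\kappa_n''$. Both terms are nonnegative, since $\emptyset\in\mathcal C^*$. Positivity of $P_n$ gives
$$\sup_{A\in\mathcal C^*}\{-S_n(A)-nP(A)\}=\sup_{A\in\mathcal C^*}\{-nP_n(A)\}=0 .$$
The left side is a supremum with drift. By symmetry of $B$, its Gaussian counterpart has mean $\kappa_n'$. Hence $\kappa_n'\le\sqrt n\,d_n(\mathcal C^*)$. The drift with the opposite sign of the process gives $\kappa_n''\le\kappa_n'+\sqrt n\,d_n(\mathcal C^*)$. Therefore
$$\kappa_n\le3\sqrt n\,d_n(\mathcal C^*). \tag{17}$$
Both (iii) and (7) now follow from the next lemma. □

**Lemma 5.1.** *Let $(\varphi_n)$ be regular with exponent $a$. If $\kappa_n\le\varphi_n$ for all $n$, then $\omega_n\le2\varphi_n$ and $E\log\Delta_n\le K_a\varphi_n$ for all $n$.*

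**Proof.** Splitting $C\triangle D$ into $C\setminus D$ and $D\setminus C$ gives
$$\omega_n\le2\kappa_n'\le2\varphi_n,\qquad E\sup_{C,D}\,n(P_n-2P)(C\triangle D)\le2\kappa_n''\le2\varphi_n. \tag{18}$$

Put $r_n=\varphi_n/n$. This sequence is nonincreasing, with $r_1\ge1$ and $r_{2n}\ge r_n/2$. Use the distance $P(C\triangle D)$ on $\mathcal C$. On a ball of radius $r_n$ around $C_0\in\mathcal C$,
$$\sqrt n\,E\sup_C\big(W(C)-W(C_0)\big)\le\omega_n+nr_n+\sqrt n\,r_n\le4\varphi_n .$$
By Sudakov's minoration, an $r_{2n}$-separated subset of this ball with $M$ elements satisfies $nr_{2n}\log M\le K\varphi_n^2$. Hence $\log M\le K\varphi_n$. Applying this at $n=1,2,4,\dots$ and using (5), we obtain for every $n$ an $r_n$-net of $\mathcal C$ with at most $e^{K_a\varphi_n}$ elements.

Let $\pi$ project on this net and put $Z=\sup_CnP_n(C\triangle\pi C)$. By (18), $EZ\le4\varphi_n$. On a shattered set of $V_n$ coordinates, every pattern lies within Hamming distance $Z$ of the trace of a net element. Therefore
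$$2^{V_n}\le e^{K_a\varphi_n}\sum_{i\le Z}\binom{V_n}i\le e^{K_a\varphi_n}\,2^Z(3/2)^{V_n}.$$
Taking logarithms gives $EV_n\le K_a\varphi_n$. Lemma 2.3 and (5) complete the proof. □

**Proof of the remaining statements.** Under (6), Assertion 2 makes the condition on $\omega_n$ redundant.

For the version with $o$, suppose that $0\le u_n=o(\varphi_n)$. Set
$$\eta_m=\frac1m+\sup_{l\ge m}\frac{u_l}{\varphi_l},\qquad\varepsilon_n=\max_{m\le n}\Big(\frac mn\Big)^{a/2}\eta_m .$$
Then $\varepsilon_n$ is nonincreasing and tends to zero, while $\varepsilon_nn^{a/2}$ is nondecreasing. Thus $\varphi_n'=\varepsilon_n\varphi_n/\varepsilon_1$ is regular, $\varphi_n'=o(\varphi_n)$, and $u_n=O(\varphi_n')$. Apply the equivalence already proved to $\varphi'_n$, with $u_n=\sqrt n\,d_n(\mathcal C^*)$ or $u_n=E\log\Delta_n+\omega_n$. □

### 5.3. Proof of Corollary 3.2

Theorem 3.1 gives the upper bound. By (17) and the hypothesis, there are $c_0>0$ and $c_1\ge1$ such that
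$$\kappa_m\le c_1m^\alpha,\qquad E\log\Delta_m\ge c_0m^\alpha\qquad\text{for all }m.$$
The sequence $\kappa_m/m$ is nonincreasing. This follows from Jensen's inequality applied to $E\sup_A(B(A)/\sqrt m-P(A))$ and to $E\sup_A(P_m-2P)(A)$.

Choose $\eta>0$ with $K_{\alpha/2}\,\eta<c_0$, where $K_{\alpha/2}$ is the constant in Lemma 5.1. Then choose an integer $l$ with
$$\eta\,l^{\min(\alpha/2,\ 1/2-\alpha)}\ge c_1 .$$
Suppose that $\kappa_n\le\eta l^{-2}n^\alpha$ for some $n$. Put $m_0=ln$ and
$$\varphi_m=\eta\,m^\alpha\max\big\{(m_0/m)^{\alpha/2},\ (m/m_0)^{1/2-\alpha}\big\}.$$
For $m\le n$ or $m\ge l^2n$, we have $\varphi_m\ge c_1m^\alpha\ge\kappa_m$. For the remaining $m$,
$$\kappa_m\le\kappa_nm/n\le\eta m^\alpha\le\varphi_m .$$
The sequence $(\varphi_m)$ is regular with exponent $\alpha/2$. Lemma 5.1 gives $c_0m_0^\alpha\le K_{\alpha/2}\,\eta\,m_0^\alpha$, a contradiction. Hence $\kappa_n>\eta l^{-2}n^\alpha$ for every $n$, and (17) gives the lower bound. □

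### 5.4. Proof of Proposition 3.6

We construct sets whose counts have Gaussian large deviations.

*Construction.* Let $L$ be a large integer, and put $q=L^2$, $N=\lceil e^q\rceil$ and $n=Lq$. Let $p(z)=(1+e^{-z})^{-1}$, so that $p'=p(1-p)$. An observation consists of a variable $z$, uniform on $[-L,L]$, and $N$ bits that are conditionally independent with mean $p(z)$. Let $C_u$ be the event that bit $u$ equals one, and let $\mathcal C=\{C_1,\dots,C_N\}$.

Put $s^2=Ep'(z)$. Then $s^2\le1/(2L)$ and $2Ls^2\to1$. For $u\ne v$ we have $P(C_u\triangle C_v)=2s^2$, so these sets have the same trace on $n$ points with probability at most $e^{-q/2}$. Given the sample, two independent uniform indices have the same trace with probability at least $1/\Delta_n$. Thus $E\Delta_n^{-1}\le N^{-1}+e^{-q/2}$, and for large $L$,
$$E\log\Delta_n\ge q/3 .$$

Write $\tau=m/n$ and $\delta(m)=\sqrt m\,d_m(\mathcal C)$. It suffices to prove that
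$$\sup_m\frac{\delta(m)}{q\,\tau^\alpha}\longrightarrow0\qquad(L\to\infty). \tag{19}$$
We may then take $\sigma=\eta q/(3n^\alpha)$, which exceeds one for large $L$.

*Small and large $\tau$.* We have
$$S_m(C_u)=T+Y_u,\qquad (G_m(C_u))_u\overset{d}{=}(T'+s\sqrt m\,\xi_u)_u .$$
Here $T=\sum_{i\le m}(p(z_i)-1/2)$, the variable $T'$ is centered normal with the same variance, and the $\xi_u$ are standard normal, independent of each other and of everything else. In particular,
$$E|T|+E|T'|\le\sqrt m=q\sqrt{\tau/L}.$$
Given the $z_i$, the $Y_u$ are i.i.d. and centered. Their logarithmic moment generating function $\Lambda$ satisfies $\Lambda''(\beta)=\sum_ip'(z_i+\beta)$. Hence
$$E\Lambda''(\beta)=\frac{\tau q}2\big(p(L+\beta)-p(-L+\beta)\big)\le\frac{\tau q}2. \tag{20}$$
With $\beta=\tau^{-1/2}$,
$$E\max_u|Y_u|\le\frac{\log2N+E\Lambda(\beta)+E\Lambda(-\beta)}\beta\le Kq\sqrt\tau .$$
The Gaussian maximum obeys the same bound, so $\delta(m)\le Kq\sqrt\tau$ for all $m$. For $\tau\ge1$, iterate (9) with the identity map until the sample size is at most $n$. This gives $\delta(m)\le Kq\log^2(2\tau)$.

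These two bounds reduce (19) to showing that $\delta(m)=o(q)$ when $L\to\infty$ and $\tau\to\tau_0\in(0,\infty)$.

*The middle range.* By (20), the mean of $\Lambda(\beta)/q$ tends to $\tau_0\beta^2/4$. Its variance is at most $m\beta^4/q^2=O(1/L)$. By passing to subsequences and using convexity, we may assume almost sure convergence for all $\beta$. The Gärtner–Ellis theorem [8, Theorem 2.3.6] then gives, for $y>0$,
$$q^{-1}\log\mathbb P(\pm Y_1>yq\mid z_1,\dots,z_m)\longrightarrow-y^2/\tau_0 .$$

Realize $Y_u=Q(\xi_u)$, where $Q$ is the nondecreasing conditional quantile transform. Comparing the last limit with the normal tail gives
$$Q(\theta\sqrt q)/q\longrightarrow\theta\sqrt{\tau_0/2}.$$
By monotonicity, this convergence is uniform for $|\theta|\le2$. We also have $s\sqrt{m/q}\to\sqrt{\tau_0/2}$, and $\max_u|\xi_u|\le2\sqrt q$ with probability tending to one. Therefore
$$q^{-1}\max_u|Y_u-s\sqrt m\,\xi_u|\longrightarrow0\quad\text{in probability}.$$

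Both $\max_u|Y_u|$ and $s\sqrt m\max_u|\xi_u|$ have mean $O(q)$. Their variances are $O(m)=o(q^2)$, by the Efron–Stein and Poincaré inequalities. The convergence therefore holds in mean. Since $E|T|+E|T'|=o(q)$, inequality (3) gives $\delta(m)=o(q)$. This proves (19). □
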